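# The Horizon Enters the Exponent: Minimax Rates of Offline Imitation in Lipschitz MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline imitation learning builds a policy from $n$ expert trajectories, without seeing rewards or acting in the environment. We determine how well this can be done in Markov Decision Processes that are Lipschitz in Wasserstein distance. For states in $[0,1]^d$, horizon $H$ and an arbitrary expert, the minimax performance gap is $n^{-1/(dH)}$, up to a polynomial in $H$. With discount factor $\gamma$, it is $\exp(-\sqrt{2\log(1/\gamma)\log(n)/d})$, up to powers of $\log n$, so the sample complexity is superpolynomial in the accuracy. The upper bounds are attained by injecting noise of growing scale into the observed state. The lower bounds hold for all algorithms and all history-dependent imitators, however contractive the dynamics. The superpolynomial cost persists for $\beta$-Hölder experts, for every $\beta<1$. For Lipschitz experts, we prove that the exponent found by Maran, Metelli and Restelli for behavioral cloning is optimal among all offline algorithms. Finally, we show that reward-free interaction restores polynomial rates for every expert.

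## 1 Introduction

Imitation Learning (IL) trains an agent from demonstrations of an expert. In its offline form, which includes Behavioral Cloning (BC), the demonstrations are the only source of information. With finitely many states the problem is well understood: for an arbitrary expert, the minimax gap between the returns of the expert and of the imitator is $|\mathcal S|H^2/n$, up to logarithms (Rajaraman et al. 2020). Similar guarantees hold for policy classes that can be learned with the logarithmic loss (Foster, Block, and Misra 2024).

With continuous states and actions, an imitator is in general slightly wrong at every step. Maran, Metelli, and Restelli (2023) studied the consequences in Lipschitz Markov Decision Processes (MDPs). Let $L_p$ and $L_\pi$ be the Lipschitz constants of the transition model and of the policy. They showed that a cloning error $\varepsilon$ costs $O(\varepsilon^\alpha)$ for every $\alpha$ below
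$$\bar\alpha=\frac{\log(1/\gamma)}{\log(L_p(1+L_\pi))},$$
when $\gamma L_p(1+L_\pi)>1$. This exponent vanishes as $L_\pi\to\infty$. They also showed that noise injection needs no regularity, but that guarantee is relative to a noisy expert, whose return may be much lower. This leaves a basic question open. *How many demonstrations are needed to match the original expert in a Lipschitz MDP, and how does the answer depend on the regularity of the expert?*

Later positive results use additional structure. Block et al. (2023) imitate arbitrary experts, given low-level controllers that stabilize each demonstration. Zhang et al. (2025) and Lazzati et al. (2026) analyze action chunking in deterministic systems. Cao and Xie (2026) combine stability with a smoothness condition on the policy or with a learned model. The closest negative results are those of Simchowitz, Pfrommer, and Jadbabaie (2025), who show that the regression error can be multiplied by $e^{\Omega(H)}$. Their bounds for stable systems concern restricted classes of smooth Markov imitators, and their bound for all imitators needs unstable dynamics. We show that with stochastic dynamics the horizon divides the exponent of $n$, for all imitators, even in contractive systems.

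**Original Contributions.**

1. We bound the gap of a noise-injection scheme with respect to the *noiseless* expert, with no assumption on the expert and no stability assumption. We prove matching lower bounds for all algorithms. This gives the minimax rates stated in the abstract (Section 3).
2. In the discounted setting, we show that $\beta$-Hölder experts with $\beta<1$ are as hard as arbitrary ones, including the leading constant in the exponent. For Lipschitz experts, the minimax gap is $n^{-\bar\alpha/d+o(1)}$ (Section 4).
3. We show that rollouts, with neither rewards nor expert queries, give a polynomial rate. Offline and interactive IL are therefore superpolynomially separated (Section 5).

## 2 Preliminaries

### 2.1 Mathematical Background

**Notation.** We write $[k]=\{1,\dots,k\}$. All vector norms are sup norms, $x^{(1)}$ is the first coordinate of $x$, and $\mathrm{TV}\in[0,1]$ is the total variation distance.

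**Wasserstein Distance.** The distance $\mathcal W(\mu,\nu)$ is the supremum of $\int f\,\mathrm d(\mu-\nu)$ over 1-Lipschitz functions $f$. It equals the minimum of $\mathbb E\|x-y\|$ over couplings of $\mu$ and $\nu$, and optimal couplings can be chosen measurably (Villani 2009, Chapter 5).

**Hölder Continuity.** For $\beta\in(0,1]$, a map $f$ is $(\beta,L)$-Hölder if $\|f(x)-f(x')\|\le L\|x-x'\|^\beta$. Such a map into a cube extends from a subset of a metric space to the whole space with the same constants: apply the theorem of McShane (1934) to each coordinate and clip.

### 2.2 Markov Decision Processes

We consider MDPs with state space $\mathcal S=[0,1]^d$, action space $\mathcal A=[-1,1]^{d_A}$, initial distribution $\mu$, stationary transition model $p$ and reward $r$. The return of a policy is
$$J^\pi=\mathbb E_\pi\sum_{0\le t<H}\gamma^t r(s_t,a_t).$$
The *finite-horizon* setting has $\gamma=1$ and $H<\infty$. The *discounted* setting has $\gamma\in(0,1)$ and $H=\infty$. We set $\Gamma=\sum_{t<H}\gamma^t$ and $g=\log(1/\gamma)$. Throughout, we fix an arbitrary $L_p>0$ and make the following assumption (Rachelson and Lagoudakis 2010).

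**Assumption 1 (Lipschitz MDP).** We have $|r|\le1$ and, for all $(s,a)$ and $(s',a')$,
$$\begin{aligned}\mathcal W(p(\cdot|s,a),p(\cdot|s',a'))&\le L_p(\|s-s'\|+\|a-a'\|),\\ |r(s,a)-r(s',a')|&\le\|s-s'\|+\|a-a'\|.\end{aligned}$$

**Offline Imitation.** An offline algorithm receives $n$ independent state-action trajectories of the expert $\pi_E$. It returns an imitator $\pi_I$, which may be randomized and history-dependent. Neither of them knows the MDP or observes rewards. The *minimax gap* for a class $\Pi$ of experts is
$$\mathfrak R_n(\Pi)=\inf_{\text{algorithm}}\ \sup_{\text{MDP},\ \pi_E\in\Pi}\ \mathbb E\,[J^{\pi_E}-J^{\pi_I}].$$
As in Rajaraman et al. (2020) and Maran, Metelli, and Restelli (2023), the expert need not be optimal.

We write $\Pi_{\rm all}$ for the class of all policies. For a fixed $L_\pi>0$, we write $\Pi_\beta$ for the deterministic stationary $(\beta,L_\pi)$-Hölder policies. Constants $c,C>0$ and asymptotic notation may depend on $d,L_p,\gamma,\beta,L_\pi$, but never on $n$ or $H$.

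## 3 A Bound for Arbitrary Experts based on Noise Injection

The following informal example shows the trade-off that governs the problem.

**Example 1.** At some step, the state is $\pm\rho$ with equal probability, and the expert plays its sign. After an error $\varepsilon\ll\rho$ at the previous step, a Lipschitz transition model can shift the two probabilities by about $\varepsilon/\rho$. The demonstrations do not reveal the direction of the shift.

If the imitator plays the sign, its action frequencies are wrong by $\varepsilon/\rho$. If it tosses a fair coin, the frequencies are right, but its state-action pair is typically at distance about $\rho$ from those of the expert. The next step then inherits an error $\rho$ in place of $\varepsilon$.

### 3.1 Noise of Growing Scale

Our imitator ignores the details of the state below a scale that grows with time. Fix $1\le T\le\min\{H,n\}$. Form $T$ disjoint batches of $m=\lfloor n/T\rfloor$ demonstrations, numbered from $0$. Choose scales
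$$5m^{-1/d}=\sigma_0\le\sigma_1\le\dots\le\sigma_{T-1}\le1,$$
and let $Q_t(x)\subset\mathbb R^d$ be the closed cube of side $\sigma_t$ centered at $x$.

- At time $0$, arrange $s_0$ and the initial states of batch $0$ in the short cycle of Lemma 1 (Appendix A). Copy the first action of the demonstration that follows $s_0$.
- At time $1\le t<T$, draw a noisy state $\tilde s$ uniformly from $Q_t(s_t)$. Among the demonstrations of batch $t$ whose state at time $t$ lies in $Q_t(\tilde s)$, pick one uniformly and copy its action at time $t$.
- If there is no such demonstration, or if $t\ge T$, play $0$.

**Theorem 1.** *For every expert, this imitator satisfies*
$$\mathbb E[J^{\pi_E}-J^{\pi_I}]\le\sum_{t=0}^{T-1}\gamma^t\sigma_t+2\Gamma(dL_p+1)\sum_{t=1}^{T-1}\gamma^t\frac{\sigma_{t-1}}{\sigma_t}+2\sum_{T\le t<H}\gamma^t .$$

*Proof.* Let $\nu_t$ be the law of the expert's state-action pair at time $t$, and let $\mu_t$ be its state marginal. We treat the demonstrations as random. Alongside the imitator's trajectory, we construct pairs $(x_t,b_t)$ and decreasing events $G_t$ such that
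$$(x_t,b_t)\sim\nu_t,\qquad b_t=a_t\text{ on }G_t,\qquad \mathbb E[\|s_t-x_t\|\mathbf 1_{G_t}]\le\sigma_t.\tag{1}$$
Everything constructed up to time $t$ will be independent of the later batches.

For $t=0$, take the pair of the copied demonstration, and let $G_0$ be the sure event. The choice does not look at the actions, so Lemma 1 gives (1).

For $t\ge1$, draw $(s_t,y)$ from an optimal coupling of $p(\cdot|s_{t-1},a_{t-1})$ and $p(\cdot|x_{t-1},b_{t-1})$. Then $y\sim\mu_t$ and
$$\mathbb E[\|s_t-y\|\mathbf 1_{G_{t-1}}]\le L_p\sigma_{t-1}.$$
The uniform laws on $Q_t(s_t)$ and $Q_t(y)$ are within $d\|s_t-y\|/\sigma_t$ in total variation. Draw $(\tilde s,\tilde y)$ from a maximal coupling of these laws.

Apply the selection rule to $\tilde y$, making the same choice as the imitator when $\tilde y=\tilde s$, and call the selected pair $(x_t,b_t)$. If $Q_t(\tilde y)$ contains no time-$t$ state of the batch, draw $(x_t,b_t)$ from $\nu_t(\cdot\mid Q_t(\tilde y)\times\mathcal A)$. In both cases, this is the law of $(x_t,b_t)$ given $\tilde y$. Since $\tilde y$ has density $x\mapsto\sigma_t^{-d}\mu_t(Q_t(x))$, Fubini's theorem gives $(x_t,b_t)\sim\nu_t$.

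Using $q(1-q)^m\le1/m$ for $q\in[0,1]$, the cube is empty with probability
$$\int\sigma_t^{-d}\mu_t(Q_t(x))\big(1-\mu_t(Q_t(x))\big)^m\mathrm dx\le\frac{(1+\sigma_t)^d}{m\sigma_t^d}\le\Big(\frac{\sigma_0}{\sigma_t}\Big)^d\le\frac{\sigma_{t-1}}{\sigma_t}.$$
Let $G_t$ be the part of $G_{t-1}$ on which $\tilde s=\tilde y$ and the cube is not empty. On $G_t$, both $s_t$ and $x_t$ lie in $Q_t(\tilde s)$, so (1) holds. Moreover,
$$\mathbb P(G_{t-1}\setminus G_t)\le(dL_p+1)\,\sigma_{t-1}/\sigma_t.$$

By (1), the two expected rewards at time $t<T$ differ by at most $\sigma_t+2\mathbb P(G_t^c)$. At later times they differ by at most $2$. Summing with weights $\gamma^t$ proves the claim. ∎

Noising the state and then sampling the expert's action given the noisy state is the *replica* construction of Block et al. (2023), who also used that it preserves the expert's marginals. They rely on stabilizing controllers to shrink the displacement caused by the noise. Here the displacement is hidden by the larger noise of the next step.

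**Example 1 (continued).** To keep the loss below $\eta$, the imitator must toss the coin whenever $\rho<\varepsilon/\eta$. Its error can thus grow by a factor $1/\eta$ at each step, which suggests that the initial error $n^{-1/d}$ must be at most $\eta^H$.

### 3.2 The Tightness of the Bound

Our main result shows that no algorithm escapes this growth. In the discounted setting, let
$$T_n=\sqrt{\frac{2\log n}{dg}},\qquad \psi_n=\gamma^{T_n}=\exp\left(-\sqrt{\frac{2\log(1/\gamma)\log n}{d}}\right).$$

**Theorem 2 (Minimax Rate for Arbitrary Experts).** *Let $d,d_A\ge1$ and $L_p>0$.*

*(i) In the finite-horizon setting, for all $n,H\ge1$,*
$$c\,H^{-5}\,n^{-1/(dH)}\le\mathfrak R_n(\Pi_{\rm all})\le C\,H^2\,n^{-1/(dH)}.$$

*(ii) In the discounted setting, for all large $n$,*
$$c\,(\log n)^{-2}\,\psi_n\le\mathfrak R_n(\Pi_{\rm all})\le C\sqrt{\log n}\;\psi_n .$$

*The imitator of Theorem 1 attains the upper bounds. The lower bounds hold already for deterministic stationary experts.*

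The proof is in Appendices B and C. The hard expert is 1-Lipschitz on one half of the cube. On the other half it is a step function of one coordinate, which may be revealed to the algorithm. The difficulty comes from the unknown response of the environment to the imitator's mistakes.

**Remark 1.** For fixed $H$, reaching a gap $\eta$ takes $\Theta(\eta^{-dH})$ demonstrations. This is the size of an $\eta$-net of the space $\mathcal S^H$ of whole trajectories, even though the environment and the hard expert are Markovian. In the discounted setting, it takes
$$\exp\left((1+o(1))\frac{d\log^2(1/\eta)}{2\log(1/\gamma)}\right)$$
demonstrations, which is superpolynomial even for $d=1$. Neither exponent depends on $L_p$.

**Remark 2.** Random transitions are essential. With deterministic dynamics, one can replay all the actions of the demonstration selected at time $0$, taking $m=n$. By Lemma 1, the expected reward at time $t$ is then wrong by at most $5L_p^tn^{-1/d}$.

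## 4 The Role of the Expert's Regularity

### 4.1 Hölder Experts

One might hope that Theorem 2 is caused by the jumps of the expert. It is not.

**Theorem 3.** *In the discounted setting, for every $\beta\in(0,1)$ and all $L_p,L_\pi>0$,*
$$\mathfrak R_n(\Pi_\beta)=\psi_n^{\,1+o(1)}.$$

A Hölder expert cannot turn a tiny difference between states into a large difference between actions in one step. In the proof (Appendix D), it does so in $O(\log\log n)$ steps, a delay too short for discounting to matter.

### 4.2 Lipschitz Experts

At $\beta=1$ the rate becomes polynomial. Maran, Metelli, and Restelli (2023) showed that $\bar\alpha$ cannot be improved in their inequality, using particular imitators and $L_\pi=0$. This does not exclude a better algorithm. Indeed, by Remark 2, the factor $1+L_\pi$ can be avoided when the dynamics are deterministic. In general it cannot.

**Theorem 4.** *In the discounted setting, if $\gamma L_p(1+L_\pi)>1$, then*
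$$\mathfrak R_n(\Pi_1)=n^{-\bar\alpha/d+o(1)}.$$
*BC with an $L_\pi$-Lipschitz interpolant of the demonstrations attains this rate.*

The proof is in Appendix D. The upper bound is essentially that of Maran, Metelli, and Restelli (2023). The lower bound is new, and it includes contractive dynamics, $L_p<1$.

## 5 Reward-Free Interaction

Suppose now that the algorithm may also run policies in the environment. It still sees no rewards and cannot query the expert.

**Theorem 5.** *For every finite $T\le H$, there is an algorithm that uses $n$ demonstrations and $nT$ rollouts and satisfies, for every expert,*
$$\mathbb E[J^{\pi_E}-J^{\pi_I}]\le C\,n^{-1/(d+2)}\sum_{t<T}(t+1)\big(\gamma\max\{1,L_p\}\big)^t+2\sum_{T\le t<H}\gamma^t.$$

The algorithm (Appendix E) combines forward training (Ross and Bagnell 2010; Sun et al. 2019) with optimal transport to the demonstrations (as in Dadashi et al. 2021). We do not claim that its exponent is optimal.

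**Remark 3.** For $L_p\le1$ and a finite horizon, the gap is $O(H^2n^{-1/(d+2)})$, against $n^{-1/(dH)}$ offline. In the discounted setting, taking $T$ to be a small multiple of $\log n$ gives a polynomial rate for every $L_p$. By Theorem 2, no offline algorithm has one.

## 6 Practical Considerations

The lower bounds cover every way of representing the imitator, including action chunks, memory and generative models. The optimal noise schedule depends only on $n$, $d$ and $H$ or $\gamma$, so no Lipschitz constant needs to be known.

The results are worst-case statements about the expected gap. The hard environments have discrete noise at many scales, and their experts are not optimal for all the rewards used in the proofs. The lower bounds concern clean demonstrations. They do not cover demonstrations collected with noise in the actions (Laskey et al. 2017).

## 7 Conclusions

We have determined the minimax rates of offline imitation in Lipschitz MDPs. For arbitrary experts the horizon multiplies the dimension, and noise of growing scale is optimal. With discounting, the sample complexity is superpolynomial for every Hölder exponent below one, and polynomial for Lipschitz experts. Two questions remain open: the exact polynomial factors in Theorem 2, and whether demonstrations with non-adaptive action noise can replace the rollouts of Theorem 5.

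## References

- Block, A.; Jadbabaie, A.; Pfrommer, D.; Simchowitz, M.; and Tedrake, R. 2023. Provable guarantees for generative behavior cloning: Bridging low-level stability and high-level behavior. arXiv:2307.14619.
- Cao, H.; and Xie, T. 2026. Understanding behavior cloning with action quantization. arXiv:2603.20538.
- Dadashi, R.; Hussenot, L.; Geist, M.; and Pietquin, O. 2021. Primal Wasserstein imitation learning. *ICLR*.
- Few, L. 1955. The shortest path and the shortest road through $n$ points. *Mathematika* 2.
- Foster, D. J.; Block, A.; and Misra, D. 2024. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007.
- Laskey, M.; Lee, J.; Fox, R.; Dragan, A.; and Goldberg, K. 2017. DART: Noise injection for robust imitation learning. *CoRL*.
- Lazzati, F.; Stachowicz, K.; Chen, W.; Metelli, A. M.; Wagenmaker, A.; and Levine, S. 2026. Why does action chunking improve behavioral cloning performance in robotic control? arXiv:2608.02547.
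- Maran, D.; Metelli, A. M.; and Restelli, M. 2023. Tight performance guarantees of imitator policies with continuous actions. *AAAI*. arXiv:2212.03922.
- McShane, E. J. 1934. Extension of range of functions. *Bull. Amer. Math. Soc.* 40.
- Rachelson, E.; and Lagoudakis, M. G. 2010. On the locality of action domination in sequential decision making. *ISAIM*.
- Rajaraman, N.; Yang, L. F.; Jiao, J.; and Ramchandran, K. 2020. Toward the fundamental limits of imitation learning. arXiv:2009.05990.
- Ross, S.; and Bagnell, J. A. 2010. Efficient reductions for imitation learning. *AISTATS*.
- Simchowitz, M.; Pfrommer, D.; and Jadbabaie, A. 2025. The pitfalls of imitation learning when actions are continuous. arXiv:2503.09722.
- Sun, W.; Vemula, A.; Boots, B.; and Bagnell, J. A. 2019. Provably efficient imitation learning from observation alone. arXiv:1905.10948.
- Villani, C. 2009. *Optimal Transport: Old and New*. Springer.
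- Zhang, T. T.; Pfrommer, D.; Pan, C.; Matni, N.; and Simchowitz, M. 2025. Action chunking and exploratory data collection yield exponential improvements in behavior cloning for continuous control. arXiv:2507.09061.

## Appendix A: Auxiliary Results

The first lemma uses the classical short tour through points of a cube (Few 1955).

**Lemma 1.** *Let $x_0,\dots,x_m$ be i.i.d. in $[0,1]^d$, with $m\ge1$. They can be arranged in a cycle, without knowing their law, so that the successor $x'$ of $x_0$ has the same law as $x_0$ and $\mathbb E\|x'-x_0\|\le5m^{-1/d}$.*

*Proof.* Let $N=m+1$ and $q=\lfloor N^{1/d}\rfloor$. Partition the cube into $q^d$ equal cells, and order them so that consecutive cells are adjacent. Sort the points by cell, break ties uniformly at random, and close the cycle.

Two points whose cells are $i$ places apart are within distance $(i+1)/q$. The cycle therefore has length at most $(N+q^d)/q+1\le5N^{1-1/d}$. By exchangeability, the pair formed by $x_i$ and its successor has the same law for every $i$. Each point is a successor exactly once, so averaging over $i$ gives both claims. ∎

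**Lemma 2.** *Let $\lambda_{l+1}\ge M\lambda_l>0$ for all $l$, with $M>1$. Let $y\ne y'$ be integer vectors with $\|y-y'\|\le N$, and let $i$ be the largest index at which they differ. Set $A=|y_i-y_i'|\lambda_i$ and $\epsilon=N/(M-1)$. Then*
$$(1-\epsilon)A\le\Big|\sum_l(y_l-y'_l)\lambda_l\Big|\le\sum_l|y_l-y'_l|\lambda_l\le(1+\epsilon)A.$$

*Proof.* The indices $l<i$ contribute at most $N\lambda_i(M^{-1}+M^{-2}+\cdots)\le\epsilon A$. ∎

## Appendix B: A Family of Hard Instances

All three lower bounds use one construction. Each state carries a label, each action selects an answer, and the expert always answers with the current label. The environment then draws a fresh random symbol. After a wrong answer, this symbol may be slightly biased. To remove the bias, the imitator must give another wrong answer later.

Random labels on the initial states, and dynamics that differ only off the expert's path, are standard devices (Rajaraman et al. 2020; Simchowitz, Pfrommer, and Jadbabaie 2025). The new ingredient is the chain of forced mistakes.

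### B.1 The Construction

**Labels.** Fix integers $0\le T<H$ and $k\ge1$. Fix disjoint finite sets of labels, called *layers*:
$$Y_0=\{0,1\},\quad Y_1,\dots,Y_T,\quad Y_{T+1}=\{\dagger\}.$$
For $t<T$, $z\in Y_t$ and $j\in[k]$, fix a distribution $K_j(z)$ on $Y_{t+1}$, not depending on $z$ when $t=0$. For $z\in Y_T\cup Y_{T+1}$, let $K_j(z)$ be the point mass at $\dagger$. Set $K(z)=\frac1k\sum_jK_j(z)$.

**Positions.** Fix $\kappa\in(0,1]$, $\theta\in(0,\frac12]$ and $0<D\le1/(2T+4)$. Fix offsets $\xi(y),\zeta(y)\in[0,\theta D]$ that vanish at $\dagger$. On $Y_0$, we always take $\zeta(y)=\rho_0y$, with $\rho_0$ as in (C2) below. A label $y\in Y_t$ has a *node* $v(y)$ and, if $t\ge1$, a state $s(y)$:
$$v(y)=tD+\zeta(y)\in[0,\tfrac12],\qquad s(y)=\big(\tfrac12+\kappa(tD+\xi(y)),\,0,\dots,0\big).$$
For $t\ge1$, let $X_t=s(Y_t)$ and $\ell(s(y))=y$. Through this identification, $K_j(z)$ and $K(z)$ are distributions on states.

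Let $X_0\subset[0,\frac14]^d$ consist of at least $2n$ points at mutual distance at least $\varepsilon_n=n^{-1/d}/12$. A grid with $\lceil(2n)^{1/d}\rceil$ points per side will do. The initial distribution is uniform on $X_0$, and $\ell:X_0\to Y_0$ is a hidden labeling. States of different layers, and nodes of different layers, are at least $\Delta=\kappa D/2$ apart.

We require constants $L_0<L_p$, $\rho_t\in(0,\Delta]$ and $\omega_t\in(0,1]$ with the following properties.

- **(C1)** $\kappa\frac{1+\theta}{1-\theta}\le L_0$, and $\mathcal W(K(z),K(z'))\le L_0|v(z)-v(z')|$ for $z,z'$ in the same layer.
- **(C2)** For $t\le T$, distinct states of layer $t$ are at least $\rho_t$ apart, and so are the nodes of distinct labels. For $t=0$, it suffices that $\rho_0\le\varepsilon_n$.
- **(C3)** $3\omega_t\,\mathcal W(K_j(z),K(z))\le(L_p-L_0)\rho_t$ for all $t<T$, $z\in Y_t$ and $j\in[k]$.

**Transitions.** Let $\chi(s)=\max\{s^{(1)}-\frac12,0\}$. Given $(s,a)$, clip the number $\chi(s)+a^{(1)}$ to the range of the nodes. Round it at random to one of the two neighboring nodes, preserving its mean. The label $z$ of the resulting node is the *answer*, and $h_z(s,a)$ denotes its probability.

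For $z\in Y_t$ with $t\le T$, set
$$\phi_z(s)=\min\{1,\ \mathrm{dist}(s,\ell^{-1}(z))/\rho_t\},$$
where the distance to the empty set is infinite. On $\bigcup_iX_i$, this is the indicator of $\ell(s)\neq z$.

In the *base model*, a symbol $w$ is drawn uniformly from $[k]$, and the next state has law $K_w(z)$. For $t<T$ and $j\in[k]$, the *model $(t,j)$* differs in one respect: if $z\in Y_t$, then $w$ is replaced by $j$ with probability $\omega_t\phi_z(s)$.

**Expert.** On $\bigcup_iX_i$, the expert's action has first coordinate $v(\ell(s))-\chi(s)$, and its other coordinates are zero. No other state is reachable. The expert's answer is always $\ell(s)$. Hence, for a given $\ell$, the demonstrations have the same law in all the models.

**Lemma 3.** *(a) Suppose that each $f_z:\mathcal S\to\mathbb R$ is $A$-Lipschitz and that $|f_z-f_{z'}|\le A'|v(z)-v(z')|$ everywhere, for all $z,z'$. Then $\sum_zh_z(s,a)f_z(s)$ is $(A+A')$-Lipschitz in $(s,a)$.*

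*(b) All the transition models above are $L_p$-Lipschitz.*

*Proof.* (a) The function equals $F(s,\chi(s)+a^{(1)})$, where $F(s,\cdot)$ is the piecewise linear interpolation of the values $f_z(s)$ at the nodes, constant outside their range. The function $F$ is $A$-Lipschitz in its first argument and $A'$-Lipschitz in its second.

(b) Suppose that $z$ and $z'$ are $i\ge1$ layers apart. Then $|v(z)-v(z')|\ge(i-\theta)D$, while their next states are within $\kappa(i+\theta)D$ of each other. So the second inequality of (C1) holds for all pairs $z,z'$.

Let $f$ be 1-Lipschitz and $b=(L_p-L_0)/3$. In model $(t,j)$, the integral of $f$ against $p(\cdot|s,a)$ has the form in (a), with
$$f_z(s)=\int f\,\mathrm dK(z)+\mathbf 1\{z\in Y_t\}\,\omega_t\,\phi_z(s)\int f\,\mathrm d(K_j(z)-K(z)).$$
By (C3), the second term is $b$-Lipschitz in $s$ and at most $b\rho_t$ in absolute value. Each node of layer $t$ is at least $\rho_t$ from every other node. So (a) applies with $A=b$ and $A'=L_0+2b$. In the base model the second term is absent. ∎

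### B.2 What a Small Gap Implies

Fix an algorithm. Suppose that its expected gap is at most $\eta$ for every labeling, every model above, and every reward allowed by Assumption 1.

Let $\mathbb P$ and $\mathbb P_{t,j}$ be the joint laws of a uniformly random labeling, the demonstrations, and one run of the imitator, in the base model and in model $(t,j)$ respectively. These laws do not depend on the reward.

In the run, let $y_t=\ell(s_t)$, let $z_t$ be the answer, and let $w_{t+1}$ be the symbol drawn next. Let $\tau$ be the first time at which $z_t$ and $y_t$ lie in different layers, with $\tau=\infty$ if there is none. Thus $z_t\in Y_{\min\{t,T+1\}}$ for $t<\tau$. A *mistake* at time $t\le T$ is the event
$$\mathcal E_t=\{\tau>t,\ z_t\ne y_t\}.$$

**Lemma 4.** *(a) $\mathbb P(z_0\ne y_0)\ge\frac14$.*

*(b) $\mathbb P(\tau\le T)\le2\eta/(\Delta\gamma^T)$, and $\mathbb P(\mathcal E_t)\le2\eta/(\rho_t\gamma^t)$ for $t\le T$.*

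*(c) Let $t<u\le T$ and $0<\delta\le\Delta$. Let $U_1,\dots,U_k\subset Y_u$ be disjoint, and suppose that the nodes of each $U_j$ are at least $\delta$ from all other nodes. Then*
$$\mathbb P(\mathcal E_t,\ \tau>u,\ z_u\in U_{w_{t+1}})\le\frac1k\,\mathbb P\Big(\mathcal E_t,\ \tau>u,\ z_u\in\bigcup_jU_j\Big)+\frac{6\Gamma\eta}{\omega_t\,\delta\,\gamma^u}.$$

*Proof.* (a) With probability at least $\frac12$, no demonstration starts at $s_0$. On this event, $\ell(s_0)$ is a fair bit independent of $z_0$.

(b) We use rewards of the form in Lemma 3(a). First take
$$f_z(s)=-\tfrac12\min\{\Delta,\mathrm{dist}(s,X_i)\}\quad\text{for }z\in Y_i.$$
This reward is allowed, with $A=A'=\frac12$. It is nonpositive, and the expert's return is $0$. The imitator loses $\Delta/2$ at time $\tau$. So, in every model,
$$\mathbb E[\gamma^\tau\mathbf 1\{\tau<\infty\}]\le2\eta/\Delta.\tag{2}$$
This gives the first claim. The second follows in the same way from $f_z=-\frac{\rho_t}2\phi_z$ for $z\in Y_t$, with $f_z=0$ otherwise.

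(c) Let $F_j=\{\tau>u,\ z_u\in U_j\}$. Let $e_j$ be the probability that the expert's answer at time $u$ lies in $U_j$, which is the same in all models. The two rewards given by $f_z=\pm\delta\,\mathbf 1\{z\in U_j\}$ are allowed. Hence, in every model,
$$\Big|\mathbb E\sum_{i<H}\gamma^i\mathbf 1\{z_i\in U_j\}-\gamma^ue_j\Big|\le\frac\eta\delta .$$
The terms with $i<\tau$ sum to $\gamma^u\mathbf 1_{F_j}$. By (2), the other terms have total expectation at most $2\Gamma\eta/\Delta$. So in every model the probability of $F_j$ is within $3\Gamma\eta/(\delta\gamma^u)$ of $e_j$. In particular,
$$\mathbb P_{t,j}(F_j)-\mathbb P(F_j)\le\frac{6\Gamma\eta}{\delta\gamma^u}.$$

On $\{\tau>u\}$, the only draw up to $z_u$ whose law differs between the two models is that of $w_{t+1}$. The likelihood ratio there is $1+\omega_t\mathbf 1_{\mathcal E_t}(k\mathbf 1\{w_{t+1}=j\}-1)$. Therefore
$$\mathbb P_{t,j}(F_j)-\mathbb P(F_j)=\omega_t\big[k\,\mathbb P(\mathcal E_t,F_j,w_{t+1}=j)-\mathbb P(\mathcal E_t,F_j)\big].$$
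Averaging over $j$ proves (c). ∎

Let $\mathcal L_t$ be the event that $\tau>T$ and that the last mistake among times $0,\dots,T$ occurs at time $t$. By Lemma 4(a),
$$\frac14\le\mathbb P(\tau\le T)+\sum_{t=0}^T\mathbb P(\mathcal L_t).\tag{3}$$

## Appendix C: Proof of Theorem 2

**Upper bounds.** Note that $\sigma_0\le10\,T\,n^{-1/d}$ whenever $T\le n$.

For (i), take $T=H$ and $\sigma_t=\sigma_0^{1-t/H}$. Every $\sigma_t$ and every ratio $\sigma_{t-1}/\sigma_t$ is at most $\sigma_0^{1/H}\le10\,n^{-1/(dH)}$, so Theorem 1 gives the bound. If $n<H$ or $\sigma_0>1$, then $10\,n^{-1/(dH)}\ge1$ and the trivial bound $2H$ suffices.

For (ii), take $T=\lfloor T_n\rfloor$ and $\sigma_t=\gamma^{t-T}\sigma_{t-1}$. Since $n^{-1/d}\le\gamma^{T^2/2}$, for large $n$ we have
$$\sigma_{T-1}=\sigma_0\gamma^{-T(T-1)/2}\le10\,T\gamma^{T/2}\le1.$$
The sequence $\gamma^t\sigma_t$ is nondecreasing, hence at most $\gamma^{T-1}$. Also, $\gamma^t\sigma_{t-1}/\sigma_t=\gamma^T$. Theorem 1 gives a gap of at most $CT\gamma^T=O(\sqrt{\log n}\,\psi_n)$.

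**Lower bounds.** Let $Y_1,\dots,Y_T$ be copies of $[k]$. For $t<T$ and $z\in Y_t$, let $K_j(z)$ be the point mass at $j\in Y_{t+1}$. Set
$$k=8(T+1),\quad D=\frac1{2T+4},\quad\theta=\frac12,\quad\kappa=\min\Big\{1,\frac{L_p}6\Big\},\quad L_0=\frac{L_p}2 .$$
Take any scales $0<\lambda_0\le\dots\le\lambda_{T+1}=1$ with $\lambda_0\le n^{-1/d}$. For $j\in Y_t$ with $1\le t\le T$, put $\zeta(j)=jD/(2k)$ and $\xi(j)=\lambda_t\zeta(j)$. Put also
$$\rho_t=\frac{\kappa D\lambda_t}{2k},\qquad\omega_t=\frac{\kappa\lambda_t}{k\lambda_{t+1}}.$$
Condition (C1) holds because $K$ is constant on each layer. Condition (C2) is immediate, with $\rho_0\le\lambda_0/64\le\varepsilon_n$. Condition (C3) holds because $\mathcal W(K_j(z),K(z))\le k\rho_{t+1}$ for $z\in Y_t$.

On $X_0$ the expert plays $\rho_0\ell(s)$, which extends to a 1-Lipschitz map on $\{s^{(1)}\le\frac12\}$. On the other half of the cube, we extend it to a step function of $s^{(1)}$ that does not depend on $\ell$.

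For $t<T$, the event $\mathcal L_t$ implies $z_{t+1}=w_{t+1}$. Lemma 4(c), with $u=t+1$, $U_j=\{j\}$ and $\delta=\kappa D/(2k)$, gives
$$\mathbb P(\mathcal L_t)\le\frac1k+\frac{6\Gamma\eta}{\omega_t\,\delta\,\gamma^{t+1}}.$$
By Lemma 4(b), both $\mathbb P(\tau\le T)$ and $\mathbb P(\mathcal L_T)$ are at most $2\eta/(\rho_T\gamma^T)$. Substituting in (3) and using $T/k\le\frac18$, we obtain
$$\frac18\le C\,\eta\,\Gamma\,(T+1)^3\sum_{t=0}^T\frac{\lambda_{t+1}}{\lambda_t\,\gamma^{t+1}}.\tag{4}$$

For (i), take $T=H-1$ and $\lambda_t=n^{-(H-t)/(dH)}$. The sum in (4) equals $Hn^{1/(dH)}$ and $\Gamma=H$. Hence $\eta\ge cH^{-5}n^{-1/(dH)}$.

For (ii), take $T=\lceil T_n\rceil$ and $\lambda_t=\gamma^{(T-t)(T-t+1)/2}$. Then $\lambda_0\le\gamma^{T_n^2/2}=n^{-1/d}$, and every term of the sum equals $\gamma^{-T-1}$. Hence $\eta\ge c\gamma^T(T+1)^{-4}$, which is of order $(\log n)^{-2}\psi_n$. ∎

## Appendix D: Proofs for Regular Experts

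Throughout this appendix, $n$ is large, and so is $T$.

### D.1 Proof of Theorem 3

The upper bound follows from Theorem 2. For the lower bound, a label stores the last $B$ symbols, with the older ones at larger scales.

**Parameters.** Keep $k,\theta,\kappa,L_0$ as in Appendix C, and set
$$T=\lceil T_n\rceil,\qquad D=T^{-2},\qquad B=\Big\lceil\frac{4\log T}{\log(1/\beta)}\Big\rceil.$$
For $0\le t\le T+1$ and $0\le i\le B$, let
$$e_t=\frac g2(T+1-t)^2,\qquad\lambda_{t,i}=(4k)^i\exp\big(-\sqrt T-\beta^{i/2}e_t\big).$$
For $1\le t\le T$, let $Y_t$ be a copy of $[k]^B$, with digits $y[0],\dots,y[B-1]$, and put
$$\xi(y)=\sum_iy[i]\,\lambda_{t,i},\qquad\zeta(y)=\sum_iy[i]\,\lambda_{t+1,i+1}.$$
These offsets are at most $D/2$, because $(4k)^B=e^{O(\log^2T)}$.

For $1\le t<T$ and $z\in Y_t$, let $K_j(z)$ be the point mass at $(j,z[0],\dots,z[B-2])$. For $z\in Y_0$, let it be the point mass at $(j,1,\dots,1)$. Finally, put
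$$\rho_t=\frac{\kappa\lambda_{t,0}}2,\qquad\omega_t=\frac{\kappa\rho_t}{2k\rho_{t+1}}=\frac{\kappa\,\gamma^{T-t+1/2}}{2k}.$$

**Conditions.** Since $\lambda_{t,i+1}\ge4k\lambda_{t,i}$, Lemma 2 applies with $\epsilon\le\frac13$. For $z,z'\in Y_t$ with $1\le t<T$, using the same symbol in both transitions gives
$$\mathcal W(K(z),K(z'))\le\kappa\sum_i|z[i]-z'[i]|\,\lambda_{t+1,i+1}\le2\kappa\,|v(z)-v(z')|.$$
This proves (C1). Condition (C2) follows from Lemma 2, from $\lambda_{t+1,1}\ge\lambda_{t,0}$, and from $\rho_0\le e^{-\sqrt T}n^{-1/d}$. Condition (C3) holds because $\mathcal W(K_j(z),K(z))\le2k\rho_{t+1}$.

**The expert is Hölder.** We show that $\|\pi_E(s)-\pi_E(s')\|/\|s-s'\|^\beta$ tends to $0$, uniformly over distinct reachable states. By McShane's theorem, the expert then extends to an element of $\Pi_\beta$. There are four cases.

1. Both states lie in $X_t$, with $1\le t\le T$. Let $i$ be the highest digit at which their labels differ. By Lemma 2, the actions differ by at most $3k\lambda_{t+1,i+1}$ and the states by at least $\kappa\lambda_{t,i}/2$. Moreover,
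$$\frac{\lambda_{t+1,i+1}}{\lambda_{t,i}^\beta}\le(4k)^B\exp\Big(-(1-\beta)\sqrt T+\beta^{(i+1)/2}\big(\sqrt\beta\,e_t-e_{t+1}\big)\Big)\le e^{-c\sqrt T},$$
since $\sqrt\beta\,(x+1)^2-x^2$ is bounded above on $\mathbb R$.
2. The states lie in different layers, neither of which is $X_0$. The actions differ by at most $(1+3/\kappa)\|s-s'\|$, and $\|s-s'\|\le(T+2)D\to0$.
3. Both states lie in $X_0$. The quotient is at most $\rho_0^{1-\beta}$.
4. Exactly one state lies in $X_0$. The states are at least $\frac14$ apart, and all the expert's actions have norm at most $(T+2)D$.

**The gap.** Let $t\le T-B$ and $u=t+B$. On $\mathcal L_t$, the symbol $w_{t+1}$ is copied correctly at each later step, so $z_u[B-1]=w_{t+1}$. Apply Lemma 4(c) with
$$U_j=\{z\in Y_u:z[B-1]=j\},\qquad\delta=\min\{\Delta,\tfrac23\lambda_{u+1,B}\}.$$
Since $\beta^{B/2}\le T^{-2}$, we have $\delta\ge e^{-O(\sqrt T)}$. Therefore
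$$\mathbb P(\mathcal L_t)\le\frac1k+\eta\,\gamma^{-T}e^{O(\sqrt T)}.$$
For $t>T-B$, we have $e_t=O(\log^2T)$, so $\rho_t\ge e^{-O(\sqrt T)}$. Lemma 4(b) then bounds $\mathbb P(\mathcal L_t)$, and also $\mathbb P(\tau\le T)$, by $\eta\gamma^{-T}e^{O(\sqrt T)}$. By (3),
$$\eta\ge\gamma^Te^{-O(\sqrt T)}=\psi_n^{1+o(1)}.\qquad∎$$

### D.2 Proof of Theorem 4

Write $\Lambda=L_p(1+L_\pi)$.

**Upper bound.** Let $\pi_I$ be an $L_\pi$-Lipschitz map that agrees with all the demonstrated pairs. Start its trajectory $s_t$ and a fresh expert trajectory $x_t$ at the same state, and couple their transitions optimally.

By Lemma 1, the expected distance from $x_t$ to the demonstrated states is at most $5n^{-1/d}$. So $\mathbb E\|\pi_I(x_t)-\pi_E(x_t)\|\le10L_\pi n^{-1/d}$, and
$$\mathbb E\|s_{t+1}-x_{t+1}\|\le\Lambda\,\mathbb E\|s_t-x_t\|+10L_pL_\pi n^{-1/d}.$$
The gap is thus at most $\sum_t\gamma^t\min\{2,C\Lambda^tn^{-1/d}\}$. Splitting the sum at $t=\log n/(d\log\Lambda)$ and using $\gamma\Lambda>1$ gives $O(n^{-\bar\alpha/d})$.

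**Lower bound.** A Lipschitz expert amplifies differences slowly, so symbols must be kept until time $T$. Keeping all of them would cost a factor $k^T$ in resolution and spoil the exponent. We keep a random subset of about $\sqrt T$ symbols.

*Parameters.* Fix $\Lambda'\in(1,\Lambda)$, and set
$$T=\Big\lceil\frac{\log n}{d\log\Lambda'}\Big\rceil,\quad B=\lceil\sqrt T\rceil,\quad k=4T(T+1),\quad M=T^2k+1,$$
$$\theta=\frac1T,\quad D=\frac1{2T+4},\quad\kappa=\frac1{1+L_\pi},\quad L_0=\frac{\kappa\Lambda'+L_p}2 .$$
Then $\kappa\Lambda'<L_0<L_p$ and $M^B=e^{o(T)}$.

For $1\le t\le T$, a label of $Y_t$ is an array of $B$ slots. Each slot is empty or holds a pair in $[t]\times[k]$, made of a *time stamp* and a symbol. No stamp occurs twice. For $t<T$ and $z\in Y_t$, the kernel $K_j(z)$ overwrites a uniformly random slot $I_{t+1}$ of $z$ with $(t+1,j)$. For $t=0$, it writes into an empty array. We draw $I_1,\dots,I_T$ afresh at each step, whether or not they are used.

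Number the possible contents of a slot from $0$ to $Tk$, and let $y[i]$ be the number in slot $i$. Put $\lambda_t=\theta DM^{-B}(\Lambda')^{t-T}$ and
$$\xi(y)=\zeta(y)=\lambda_t\sum_{i=0}^{B-1}y[i]M^i,\qquad\rho_t=\kappa\lambda_t,\qquad\omega_t=\frac{L_p-L_0}{3\Lambda'M^B}.$$

*Conditions.* Lemma 2 applies with $\epsilon=\theta$. For $z,z'\in Y_t$ with $1\le t<T$, writing the same pair into the same slot gives
$$\mathcal W(K(z),K(z'))\le\kappa\Lambda'\,\frac{1+\theta}{1-\theta}\,|v(z)-v(z')|.$$
So (C1) holds for large $T$. Condition (C2) holds because distinct labels have distinct integer codes and $\rho_0\le M^{-B}n^{-1/d}\le\min\{1,L_\pi\}\,\varepsilon_n$. Condition (C3) holds because $X_{t+1}$ has diameter at most $\Lambda'M^B\rho_t$.

*The expert is Lipschitz.* Outside $X_0$ we have $v(\ell(s))=\chi(s)/\kappa$, so the expert plays $L_\pi\chi(s)$. On $X_0$ it plays $\rho_0\ell(s)$, which is $L_\pi$-Lipschitz. For $s\in X_0$ and a reachable $s'\notin X_0$, the actions differ by at most
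$$\max\{\rho_0,L_\pi\chi(s')\}\le L_\pi\big(\tfrac14+\chi(s')\big)\le L_\pi\|s-s'\|.$$
Hence the expert extends to an element of $\Pi_1$.

*The gap.* Let $q=1-1/B\ge\frac12$ and
$$V=\max_{0\le t\le T}q^{T-t}\,\mathbb P(\mathcal E_t).$$
For $t<T$, let $\mathcal F_t$ be the event that $\mathcal E_t$ holds, $\tau>T$, and $z_T$ contains $(t+1,w_{t+1})$. We first claim that
$$V\le\mathbb P(\tau\le T)+\mathbb P(\mathcal E_T)+\sum_{t<T}\mathbb P(\mathcal F_t).\tag{5}$$
Take $t$ attaining $V$. On $\mathcal E_t$, for $t\le i<T$, let $i^*$ be the last time up to $i$ at which the answer differs from the label. Call step $i$ *erasing* if $i^*<i$ and $I_{i+1}=I_{i^*+1}$. Given the past, each step is erasing with probability at most $1/B$. So, with probability at least $V$, the event $\mathcal E_t$ holds and no step is erasing.

On that event, suppose that $\tau>T$ and that the last mistake occurs at a time $t'<T$. Then the pair written after this mistake is copied until time $T$, so $\mathcal F_{t'}$ holds. This proves (5).

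Next we claim that, for $t<T$,
$$\mathbb P(\mathcal E_t,\ \tau>T,\ z_T\text{ contains the stamp }t+1)\le2(T+1)V.\tag{6}$$
Split this event according to the time $i\in\{t,\dots,T\}$ of the last mistake. The case $i=T$ has probability at most $V$. If $i<T$, all stamps written after time $i+1$ exceed $t+1$. So the stamp $t+1$ must occupy a slot of $y_{i+1}$, which is unique, and $I_{i+2},\dots,I_T$ must all avoid that slot. This has probability at most $q^{T-i-1}\mathbb P(\mathcal E_i)\le2V$. This proves (6).

Apply Lemma 4(c) with $u=T$, with $\delta=\rho_T=e^{-o(T)}$, and with $U_j$ the set of labels of $Y_T$ that contain $(t+1,j)$. These sets are disjoint, since no stamp occurs twice. By (6),
$$\mathbb P(\mathcal F_t)\le\frac{V}{2T}+\eta\,\gamma^{-T}e^{o(T)}.$$
Together with (5) and Lemma 4(b), this gives $V\le\frac V2+\eta\gamma^{-T}e^{o(T)}$. Since $q^{-T}=e^{O(\sqrt T)}$, Lemma 4(a) yields
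$$\frac14\le\mathbb P(\tau\le T)+q^{-T}V\le\eta\,\gamma^{-T}e^{o(T)}.$$
Thus $\eta\ge n^{-g/(d\log\Lambda')-o(1)}$. Letting $\Lambda'$ tend to $\Lambda$ completes the proof. ∎

## Appendix E: Proof of Theorem 5

Let $\epsilon=n^{-1/(d+2)}$. Partition $\mathcal S$ into $N=\lceil1/\epsilon\rceil^d$ equal cubes, and let $\bar s$ be the center of the cube containing $s$.

Consider $n$ independent states with average law $P$. The empirical frequency of a cube $Q$ has variance at most $P(Q)/n$. By the Cauchy–Schwarz inequality, the expected total variation between the empirical and the true cube frequencies is at most $\sqrt{N/n}\le C\epsilon$. Since $\mathcal S$ has diameter $1$, the expected Wasserstein distance between the empirical measure and $P$ is also at most $C\epsilon$.

**Algorithm.** Let $\hat\nu_t$ be the empirical law of the demonstrated pairs at time $t$, with state marginal $\hat\mu_t$. We define the policy for $t=0,\dots,T-1$ in turn.

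Let $\mu^I_t$ be the law of $s_t$ under the steps already defined. Run these steps $n$ times, and let $\hat\mu^I_t$ be the empirical law of $\bar s_t$. Choose a coupling of $x'\sim\hat\mu_t^I$ and $(x,b)\sim\hat\nu_t$ that minimizes $\mathbb E\|x'-x\|$. In state $s$ at time $t$, the policy draws $(x,b)$ from this coupling given $x'=\bar s$, and plays $b$. If $\bar s$ has no mass, or if $t\ge T$, it plays $0$.

**Analysis.** Let $D_t=\mathcal W(\mu_t^I,\hat\mu_t)$. Let $e_t$ be the total variation between $\hat\mu^I_t$ and the law of $\bar s_t$. Then $\mathbb Ee_t\le C\epsilon$, and the chosen coupling has cost at most $D_t+\epsilon+e_t$.

Condition on all the data, and couple $\bar s_t$ maximally with $x'$, taking $a_t=b$ when they agree. We obtain $(x,b)\sim\hat\nu_t$ with
$$\mathbb E\big[\|s_t-x\|+\|a_t-b\|\ \big|\ \text{data}\big]\le D_t+2\epsilon+4e_t.\tag{7}$$
Writing $\hat\nu_tp$ for the law of the next state from $\hat\nu_t$, Assumption 1 gives
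$$D_{t+1}\le L_p(D_t+2\epsilon+4e_t)+\mathcal W(\hat\nu_tp,\hat\mu_{t+1}).$$
Given the demonstrated pairs at time $t$, the demonstrated next states are independent with average law $\hat\nu_tp$. So the last term has expectation at most $C\epsilon$, and so does $D_0$. By induction,
$$\mathbb ED_t\le C\epsilon\,(t+1)\max\{1,L_p\}^t.$$
The expectation of $\int r\,\mathrm d\hat\nu_t$ is the expert's expected reward at time $t$. Hence the expectation of (7) bounds the difference of the expected rewards at time $t<T$. Summing over $t$ with weights $\gamma^t$ proves the theorem. ∎
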